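# Link-free Inference on High-dimensional Single-index Models with Drifting Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link-free methods estimate the direction of a single-index model by minimizing a convex loss. They rely on a linearity condition on the covariates. Mixing does not preserve this condition, so they can fail on a stream whose covariance changes, even if the condition holds at every time. We determine how much drift can be tolerated. The $N$ observations are independent and share an $s_0$-sparse unit direction in $\mathbb R^p$, but each has its own unknown link, error law and covariance matrix. The covariates are centered, sub-Gaussian and well conditioned, they satisfy the linearity condition, and a link-free slope stays above a positive constant. Suppose that the covariance and the slope are Hölder continuous in rescaled time with exponent $\alpha\le1$. Under growth conditions on $(N,p,s_0)$, the minimax rate for one coefficient is
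$$N^{-1/2}+s_0\log p/N+N^{-2\alpha}.$$
A one-pass procedure with $O(p)$ memory attains this rate without knowing $s_0$ or $\alpha$. It is asymptotically normal if $\alpha>1/4$, $s_0\log(pN)=o(\sqrt N)$ and its variance is nondegenerate. If the law changes arbitrarily between batches within the same model, two observations per batch give the rates of a stationary stream. With one observation per batch, no polynomial rate is uniformly attainable.

*Keywords:* Distribution drift; High-dimensional data; Minimax rate; Single-index models; Streaming data.

## 1 Introduction

Online regression methods replace past observations by a few summary statistics. Luo and Song (2020) developed this idea for generalized linear models, and it has since been extended to sparse high-dimensional models. Recently, Gao et al. (2026) removed the stringent restriction on the number of batches, for identically distributed data in batches of size at least of order $s_0\log p$. Ham et al. (2026) used a corrected surrogate loss for testing. The benchmark for such methods is the estimator computed from the pooled data.

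For single-index models (SIMs), Brillinger (1982) and Li and Duan (1989) showed that the link need not be estimated. If the covariates satisfy linearity of expectation, a convex risk is minimized at a multiple of the true direction. Plan and Vershynin (2016) used this property for high-dimensional estimation, and Eftekhari et al. (2021) used it for inference with a known covariance matrix or a sparse inverse. Han et al. (2022) brought it to streaming data, with the Huber and logistic losses as examples. They assumed identically distributed batches and left non-homogeneous streams open.

Non-homogeneous streams pose a difficulty that is specific to link-free methods. In a correctly specified model, a change in the covariate distribution leaves the target unchanged. In a SIM, two batches may each identify the right direction while their union identifies a wrong one. Fitting the batches separately avoids this, but only if the stream stays homogeneous long enough for a high-dimensional fit. We therefore ask: *for how long must a stream stay homogeneous, and how roughly may it drift, for link-free inference to remain possible?*

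The closest work on heterogeneous designs treats large groups. Chiaromonte et al. (2002) and Wen and Cook (2007) studied dimension reduction across a fixed number of subpopulations. Chavent et al. (2014) combined sliced inverse regression fits from the blocks of a stream. These methods estimate moments within each group. For groups of size two, the panel estimators of Manski (1987) and Abrevaya (2000) allow group-specific monotone links, in fixed dimension and at rates slower than $N^{-1/2}$.

We answer the question for centered, sub-Gaussian, well-conditioned covariates that satisfy linearity of expectation, with link-free slopes above a positive constant. Our results go beyond the work above in three respects.

(i) We construct an estimating equation from two consecutive observations. Its bias is bounded by the *product* of the change in covariance and the change in slope. Neither of these is estimated.

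(ii) Let $D$ be the sum of these products divided by $N$. Under the growth condition (C4) below, a one-pass procedure estimates the direction at rate $\{s_0\log(pN)/N\}^{1/2}+D$ and one coefficient at rate $N^{-1/2}+s_0\log(pN)/N+D$. No inverse matrix is assumed sparse. Batches of size two give $D=0$, however different the batches are.

(iii) Under Hölder drift with exponent $\alpha\le1$, we have $D=O(N^{-2\alpha})$. No estimator, online or offline, can improve this term, even for Gaussian covariates and smooth increasing links. Hence, if $s_0\log(pN)=o(\sqrt N)$, uniform root-$N$ estimation of a coefficient is possible exactly when $\alpha\ge1/4$.

Several of our tools have precedents. Eliminating a multiplicative nuisance parameter by cross-multiplication is the quasi-differencing of Chamberlain (1992) and Wooldridge (1997). Their equations rest on a conditional mean restriction, which a link-free fit does not satisfy, and we use an antisymmetric instrument in its place. Iterative soft thresholding goes back to Daubechies et al. (2004). Debiasing with an approximate inverse in the maximum norm is due to Zhang and Zhang (2014) and Javanmard and Montanari (2014). The exponent $1/4$ occurs in other problems with rough nuisance functions (Wang et al., 2008; Robins et al., 2009), and our lower bound adapts the moment matching of Wang et al. (2008).

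Section 2.1 introduces the model, Sections 2.2 and 2.3 treat estimation and inference, and Section 2.4 gives the lower bounds. Section 3 contains examples and Section 4 a discussion. All proofs are in the supplementary material at the end.

## 2 Model and methodology

### 2.1 Single-index models under drift

Let $(Y_i,X_i)$, $i=1,\dots,N$, be independent, with $N$ even and
$$Y_i=f_i(X_i^\top\beta_0,\epsilon_i),\qquad E(X_i)=0,\qquad \Sigma_i=E(X_iX_i^\top). \tag{1}$$
The links $f_i$, the laws of $\epsilon_i$ and the laws of $X_i$ are unknown and may depend on $i$. The vector $\beta_0\in\mathbb R^p$ has at most $s_0$ nonzero entries. Since there is no common covariance matrix, we normalize by $\|\beta_0\|_2=1$.

Let $\ell(y,u)$ be convex and differentiable in $u$, and put $\varphi(y)=-\partial_u\ell(y,0)$. Except in Proposition 1, we assume $|\varphi|\le1$. After scaling, this covers the Huber and logistic losses. Define
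$$R_i=\varphi(Y_i),\qquad k_i=\frac{E(R_iX_i^\top\beta_0)}{\beta_0^\top\Sigma_i\beta_0}.$$
We call $k_i$ the link-free slope. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $e_l$ for the $l$th coordinate vector, and $\|X\|_{\psi_2}=\sup_{\|u\|_2=1}\sup_{q\ge1}q^{-1/2}(E|u^\top X|^q)^{1/q}$. We impose the following conditions for every $i$, with a fixed constant $M\ge1$.

* **(C1)** $X_i$ is independent of $\epsilon_i$, and $E(X_i\mid X_i^\top\beta_0)$ is linear in $X_i^\top\beta_0$.
* **(C2)** $\|X_i\|_{\psi_2}\le M$, and the eigenvalues of $\Sigma_i$ lie in $[1/M,M]$.
* **(C3)** $k_i\ge1/M$.

Condition (C1) is linearity of expectation at each time separately, and holds for elliptical covariates. It gives $E(X_i\mid X_i^\top\beta_0,\epsilon_i)=\Sigma_i\beta_0\,X_i^\top\beta_0/(\beta_0^\top\Sigma_i\beta_0)$, and hence
$$E(R_iX_i)=k_i\Sigma_i\beta_0. \tag{2}$$
The left side is minus the gradient of the $i$th risk at zero. Thus $k_i\neq0$ says that zero does not minimize this risk, as Han et al. (2022) require. Condition (C3) makes that requirement uniform and fixes the sign.

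The first proposition shows that pooling fails in this model.

**Proposition 1.** *Let two laws satisfy (1) and (C1), with finite risks $\mathcal L_i(\beta)=E_i\ell(Y,X^\top\beta)$, $i=1,2$. Suppose that the risks have no common minimizer and that $\Sigma_1\beta_0$ and $\Sigma_2\beta_0$ are linearly independent. Then, for $0<q<1$, no multiple of $\beta_0$ minimizes $q\mathcal L_1+(1-q)\mathcal L_2$.*

This can happen with a fixed link. Take the model $Y=3X^\top\beta_0+10\sin(X^\top\beta_0)+\epsilon$ from the simulations of Han et al. (2022), with $\beta_0=(1,0)^\top$, squared loss, and Gaussian covariates with
$$\Sigma_1=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}4&-1/2\\-1/2&1\end{pmatrix}.$$
The separate minimizers are $c_1\beta_0$ and $c_2\beta_0$, where $c_1=3+10e^{-1/2}$ and $c_2=3+10e^{-2}$. With equal weights the pooled minimizer is $\{(c_1+4c_2)/5,(c_1-c_2)/4\}\approx(5.30,1.18)$. The irrelevant covariate acquires a nonzero coefficient.

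We measure drift by
$$d_j=|k_{2j}-k_{2j-1}|\,\|\Sigma_{2j}-\Sigma_{2j-1}\|,\qquad D=\frac1N\sum_{j=1}^{N/2}d_j. \tag{3}$$
Since $k_i\le M^{1/2}$, we have $d_j\le M^{3/2}$. In particular, $m$ changes of law at unknown times give $D\le M^{3/2}m/N$.

### 2.2 Online consistent estimation

In the $j$th pair, write $(R,X,k,\Sigma)$ for observation $2j-1$ and $(R',X',k',\Sigma')$ for observation $2j$. For $w\in\mathbb R^p$, define the rank-one matrix
$$A_j(w)=\tfrac12\{(X'^\top w)X-(X^\top w)X'\}(R'X-RX')^\top. \tag{4}$$
Let $u\wedge w=(uw^\top-wu^\top)/\sqrt2$, so that $\|u\wedge w\|_F^2=\|u\|_2^2\|w\|_2^2-(u^\top w)^2$. Put $a=M^{-3}$. The procedure rests on the next proposition.

**Proposition 2.** *Under (C1)–(C3), $EA_j(w)=B_j(w)+F_j(w)$, where*
$$u^\top B_j(w)v=\langle u\wedge w,\;v\wedge\beta_0\rangle_j,\qquad \|F_j(w)\|\le Md_j\|w\|_2,$$
*and $\langle\cdot,\cdot\rangle_j$ is an inner product on matrices with $a\|U\|_F^2\le\langle U,U\rangle_j\le a^{-1}\|U\|_F^2$.*

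In particular, $B_j(w)\beta_0=0$ for every $w$. Moreover, if a unit vector $w$ makes an angle $\theta$ with $\beta_0$, then
$$w^\top B_j(w)w=0,\qquad -\beta_0^\top B_j(w)w\ge a\sin^2\theta,\qquad \|B_j(w)w\|_2\le a^{-1}\sin\theta. \tag{5}$$
Thus $-B_j(w)w$ turns $w$ towards $\beta_0$, whatever the links and covariances of the pair are. Unlike linearity of expectation, these properties survive averaging.

Let $L=\log(pN)$ and set
$$\eta=\frac{a^4}2,\quad \rho=1-\frac{a^6}8,\quad T=\Big\lceil\frac{\log N}{\log(1/\rho)}\Big\rceil,\quad n_t=\Big\lfloor\frac N{9t^2}\Big\rfloor,\quad \lambda=c_\lambda\sqrt{\frac LN},\quad\lambda_t=t^2\lambda .$$
Divide the pairs, in order of arrival, into consecutive sets
$$J_0,\quad J_T,\dots,J_1,\quad K_1,\dots,K_T,$$
with $|J_0|=n_1$ and $|J_t|=|K_t|=n_t$. This uses at most $(1+\pi^2/3)N/9<N/2$ pairs. A set used as a subscript denotes an average, as in $A_J=|J|^{-1}\sum_{j\in J}A_j$. Let $\mathcal S_h$ be coordinatewise soft thresholding at level $h$, and let $\nu(x)=x/\|x\|_2$, with $\nu(0)=e_1$.

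> **Algorithm 1. Online estimation under drift.**
>
> 1. Compute the average $\hat\mu$ of $R_iX_i$ over the observations in $J_0$. Set $w_{T+1}=\nu\{\mathcal S_{2\lambda}(\hat\mu)\}$.
> 2. For $t=T,\dots,1$, read $J_t$ and set $w_t=\nu[\mathcal S_{2\lambda_t}\{w_{t+1}-\eta A_{J_t}(w_{t+1})w_{t+1}\}]$.
> 3. Output $\hat\beta=w_1$.

Multiplying $A_j(w)$ by a vector takes $O(p)$ operations, so no matrix is stored. We need one growth condition.

* **(C4)** $L\le\sqrt N$ and $\varepsilon_N\log^2N\to0$, where $\varepsilon_N=\sqrt{s_0L/N}+D$.

Limits are taken as $N\to\infty$ along arbitrary sequences of models, so the conclusions are uniform over classes on which the conditions hold uniformly.

**Theorem 1.** *Suppose that (C1)–(C4) hold and that $c_\lambda$ is a sufficiently large constant depending only on $M$. For all large $N$, with probability at least $1-1/N$,*
$$\|\hat\beta-\beta_0\|_2\le C\varepsilon_N,\qquad \|\hat\beta-\beta_0\|_1\le C\varepsilon_N^2\sqrt{N/L},$$
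*where $C$ depends only on $M$ and $c_\lambda$.*

For $D=0$ these are the usual rates $\sqrt{s_0L/N}$ and $s_0\sqrt{L/N}$. They do not depend on the number of distinct laws in the stream.

### 2.3 Online pointwise inference

Fix a coordinate $l$. A one-step correction would need the inverse of a Jacobian, but under drift the past does not predict the Jacobian of later observations. We therefore correct in stages, keeping a vector $u_t$ that represents the part of the bias not yet removed. Write $\hat A_t=A_{K_t}(\hat\beta)$, $P=I-\hat\beta\hat\beta^\top$ and $h_t=\rho^{t-1}\lambda_t$.

> **Algorithm 2. Online pointwise inference under drift.**
>
> 1. Run Algorithm 1 and set $u_1=Pe_l$.
> 2. For $t=1,\dots,T$, read $K_t$ and set $x_t=u_t-\eta\hat A_t^\top u_t$ and $u_{t+1}=P\mathcal S_{2h_t}(x_t)$.
> 3. Output the following quantities, accumulated during step 2:
> $$\hat\beta_l^{d}=\hat\beta_l-\eta\sum_{t=1}^Tu_t^\top\hat A_t\hat\beta,\qquad \hat\sigma_l^2=N\eta^2\sum_{t=1}^T\frac1{n_t^2}\sum_{j\in K_t}\{u_t^\top A_j(\hat\beta)\hat\beta\}^2.$$

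Let $\Delta=\beta_0-\hat\beta$. Since $\eta u_t^\top\hat A_t\Delta=(u_t-x_t)^\top\Delta$, telescoping gives
$$\begin{aligned}\hat\beta_l^d-\beta_{0,l}&=-\eta\sum_{t=1}^Tu_t^\top\hat A_t\beta_0+(u_1-e_l)^\top\Delta-u_{T+1}^\top\Delta+\sum_{t=1}^T(u_{t+1}-x_t)^\top\Delta\\&\equiv(\mathrm I)+(\mathrm{II})+(\mathrm{III})+(\mathrm{IV}).\end{aligned} \tag{6}$$
By Proposition 2, (I) is a martingale up to a bias of order $D$. We show that the other terms are of order $\varepsilon_N^2$. Asymptotic normality needs one more condition.

* **(D1)** $E\{e_l^\top A_j(\beta_0)\beta_0\}^2\ge G_1$ for all $j$, where $G_1>0$ is a constant.

Condition (D1) keeps the asymptotic variance away from zero. It is verified for Gaussian covariates in Section 3.

**Theorem 2.** *Under the conditions of Theorem 1,*
$$\hat\beta_l^d-\beta_{0,l}=O_p\big(N^{-1/2}+s_0L/N+D\big).$$
*If in addition (D1) holds, $s_0L=o(\sqrt N)$ and $D=o(N^{-1/2})$, then $\hat\sigma_l=O_p(1)$ and $\hat\sigma_l^{-1}\sqrt N(\hat\beta_l^d-\beta_{0,l})\to N(0,1)$ in distribution.*

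In the latter case, $\hat\beta_l^d\pm z_{q/2}\hat\sigma_l/\sqrt N$ is an asymptotic $1-q$ confidence interval, where $z_{q/2}$ is the upper $q/2$ normal quantile.

### 2.4 Minimax lower bounds

In this subsection $\varphi(y)=\max\{-1,\min(y,1)\}$, and $M$ is at least a sufficiently large absolute constant. For $0<\alpha\le1$, let $\mathcal P_\alpha$ be the class of streams that satisfy (1), (C1)–(C3) and
$$\|\Sigma_i-\Sigma_{i'}\|+|k_i-k_{i'}|\le M(|i-i'|/N)^\alpha\qquad\text{for all }i,i'.$$
On this class $D\le M^2N^{-2\alpha}$. The next theorem shows that an error of this order is unavoidable.

**Theorem 3.** *Let $p\ge s_0\ge2$. There is a constant $c>0$, depending only on $\alpha$, such that*
$$\liminf_{N\to\infty}\ \inf_{\tilde\beta_l}\ \sup_{\mathcal P_\alpha}\ \Pr\big(|\tilde\beta_l-\beta_{0,l}|\ge cN^{-2\alpha}\big)\ge\frac12,$$
*where the infimum is over all functions of the whole sample. The bound already holds for streams with Gaussian covariates, responses in $\{-1,1\}$, and smooth, strictly increasing regression functions of the index.*

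We call $r_N$ the minimax rate if some estimator has error $O_p(r_N)$ uniformly, while every estimator has error at least $cr_N$ with worst-case probability bounded away from zero.

**Corollary 1.** *Fix $0<\gamma<1/2$. Suppose that $p\ge N^\gamma$, $3\le s_0\le p^{1/2-\gamma}$, $L\le\sqrt N$ and $s_0L\log^4N=o(N)$. Over $\mathcal P_\alpha$, the minimax rates for $\beta_0$ in the $\ell_2$-norm and for $\beta_{0,l}$ are*
$$\sqrt{\frac{s_0\log p}N}+N^{-2\alpha}\qquad\text{and}\qquad \frac1{\sqrt N}+\frac{s_0\log p}N+N^{-2\alpha}.$$
*They are attained by Algorithms 1 and 2, which use neither $s_0$ nor $\alpha$.*

Now consider a stream of batches with known boundaries. Observations are identically distributed within a batch, and the batch laws are restricted only by (1) and (C1)–(C3).

**Corollary 2.** *(a) Suppose that every batch has at least two observations. Discard one observation from each batch of odd size, and run the algorithms on the first $2\lfloor N/3\rfloor$ that remain. Then Theorems 1 and 2 apply with $D=0$, under their remaining conditions.*

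*(b) Suppose that every batch has one observation and $p\ge s_0\ge2$. For every $\kappa>0$, every estimator of $\beta_{0,l}$ has error at least $N^{-\kappa}$ with worst-case probability at least $1/2-o(1)$.*

## 3 Examples

### 3.1 Huber loss

The Huber loss with parameter $\tau$, divided by $\tau$, has $\varphi(y)=\max\{-1,\min(y/\tau,1)\}$. Let $m_i(z)=E\varphi\{f_i(z,\epsilon_i)\}$, and consider the following conditions.

* **(E1)** $X_i\sim N(0,\Sigma_i)$ is independent of $\epsilon_i$. The eigenvalues of all $\Sigma_i$ lie in a fixed compact subset of $(0,\infty)$.
* **(E2)** For all $i$, $m_i(z)-m_i(-z)$ is nonnegative on $(0,\infty)$ and exceeds a fixed positive constant on a fixed open subinterval.

Condition (E2) involves no moments of the errors and allows non-monotone links. For example, it holds for $Y=3z+10\sin z+\epsilon$ with any fixed error law such that $\Pr(|\epsilon|<\tau)>0$.

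**Corollary 3.** *Conditions (E1) and (E2) imply (C1)–(C3) for some $M$. If $|\beta_{0,l}|$ is bounded away from one, they also imply (D1). The confidence interval of Section 2.3 is then valid whenever $s_0L=o(\sqrt N)$ and $D=o(N^{-1/2})$.*

### 3.2 Logistic loss

For $Y_i\in\{0,1\}$, twice the logistic loss has $\varphi(y)=2y-1$, so that $m_i(z)=2\Pr(Y_i=1\mid X_i^\top\beta_0=z)-1$. Corollary 3 holds with the same proof. The success probability need not be logistic and may change with time. Theorem 3 and Corollary 2(b) also hold for this loss, because their proofs use binary responses.

## 4 Discussion

Under (C1)–(C4), link-free inference needs homogeneity only over two consecutive observations. The cost of drift is a product of two increments, which is why the critical Hölder exponent is $1/4$.

The results have several restrictions. The algorithms use the horizon $N$ and the bound $M$, and their tuning constants are conservative. We claim optimal rates, not an optimal asymptotic variance, and we have not studied finite-sample performance. The observations are independent, the covariates are centered, and the slopes have a common sign. Slopes that change sign, and models with several indices, remain open.

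## Supplementary Material

In Sections S.2–S.4, $N$ is large and $C$ denotes constants depending only on $M$ and $c_\lambda$. We write $P_0=I-\beta_0\beta_0^\top$ and $\bar A_J=B_J+F_J$. For $t\le T$ we have
$$n_t\ge N/(10t^2),\qquad d_{J_t},\,d_{K_t}\le10t^2D,\qquad \rho^T\le1/N,\qquad T^2\varepsilon_N\to0.$$

### S.1 Proofs of Propositions 1 and 2

*Proposition 1.* Convexity and finiteness of the risks justify differentiation under the expectation. The argument for (2) then gives $\nabla\mathcal L_i(c\beta_0)=b_i(c)\Sigma_i\beta_0$ for scalars $b_i(c)$. By linear independence, the pooled gradient vanishes at $c\beta_0$ only if $b_1(c)=b_2(c)=0$. In that case $c\beta_0$ minimizes both convex risks, which is excluded. ∎

*Proposition 2.* Let $U=uw^\top-wu^\top$. Then
$$u^\top A_j(w)v=\tfrac12\,(X^\top UX')(R'X^\top v-RX'^\top v).$$
The term containing $R$ is linear in $RX$, with a coefficient depending only on $X'$. By independence and (2), its expectation is unchanged if $R$ is replaced by $kX^\top\beta_0$. The same applies to $R'$. Since $E(X^\top UX'\,X^\top VX')=\operatorname{tr}(U^\top\Sigma V\Sigma')$,
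$$u^\top EA_j(w)v=\tfrac12\operatorname{tr}\{U^\top\Sigma(k'v\beta_0^\top-k\beta_0v^\top)\Sigma'\}.$$
With $\bar k=(k+k')/2$ and $V_+=v\beta_0^\top+\beta_0v^\top$, we have
$$k'v\beta_0^\top-k\beta_0v^\top=\bar k(v\beta_0^\top-\beta_0v^\top)+\tfrac12(k'-k)V_+ .$$
The first part gives $B_j$, with $\langle U,V\rangle_j=\bar k\operatorname{tr}(U^\top\Sigma V\Sigma')$. The bounds on this inner product follow from $\langle U,U\rangle_j=\bar k\|\Sigma^{1/2}U\Sigma'^{1/2}\|_F^2$ and $1/M\le\bar k\le M$.

For the second part, $\operatorname{tr}(U^\top\Sigma V_+\Sigma)=0$, because $U$ is antisymmetric and $\Sigma V_+\Sigma$ is symmetric. Hence, for unit vectors $u$ and $v$,
$$|u^\top F_j(w)v|=\tfrac14|k'-k|\,|\operatorname{tr}\{U^\top\Sigma V_+(\Sigma'-\Sigma)\}|\le\tfrac14Md_j\|U\|_F\|V_+\|_F\le Md_j\|w\|_2.\qquad∎$$

### S.2 Concentration and thresholding

By Hölder's inequality and (C2), for fixed vectors and $q\ge1$,
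$$\{E|u^\top A_j(w)v|^q\}^{1/q}\le Cq^{3/2}\|u\|_2\|v\|_2\|w\|_2. \tag{7}$$

**Lemma 1.** *If $c_\lambda$ is large enough, then on an event $\mathcal E$ of probability at least $1-1/N$ we have $\|\hat\mu-E\hat\mu\|_\infty\le\lambda$ and, for all $t\le T$,*
$$\|\{A_{J_t}(w_{t+1})-\bar A_{J_t}(w_{t+1})\}w_{t+1}\|_\infty\le\lambda_t,\qquad \|\{\hat A_t-\bar A_{K_t}(\hat\beta)\}^\top u_t\|_\infty\le\lambda_t\|u_t\|_2.$$

*Proof.* We use the following case of Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). If $\xi_1,\dots,\xi_n$ are independent and centered, with $(E|\xi_j|^q)^{1/q}\le C_1q^{3/2}$ for all $q\ge1$, then
$$\Pr\Big\{\Big|\frac1n\sum_j\xi_j\Big|>C_2\Big(\sqrt{\frac xn}+\frac{x^{3/2}}n\Big)\Big\}\le2e^{-x}\qquad(x>0),$$
where $C_2$ depends only on $C_1$.

The vectors used on each set of pairs are determined by earlier sets. Condition on them and apply the inequality to each coordinate, using (7), or (C2) for $\hat\mu$. For $x=2L$ and $n=n_t$, the deviation is at most a constant depending on $M$ times $t^2\sqrt{L/N}$, since $L\le\sqrt N$. The total failure probability is at most $2p(2T+1)(pN)^{-2}\le1/N$. ∎

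Soft thresholding is 1-Lipschitz in $\ell_2$. Also, if $\|e\|_\infty\le h$, then for every coordinate $i$,
$$|\mathcal S_{2h}(y+e)_i|\le(|y_i|-h)_+\le\min\{|y_i|,\,y_i^2/(4h)\},\qquad |\mathcal S_{2h}(y+e)_i-y_i|\le3h. \tag{8}$$

### S.3 Proof of Theorem 1

We work on $\mathcal E$. Let $S$ be the support of $\beta_0$, and let $\theta_t$ be the angle between $w_t$ and $\beta_0$.

*Initial value.* By (2), (C2) and (C3), $\beta_0^\top E\hat\mu\ge M^{-2}$. Since $|R_i|\le1$, we also have $\|E\hat\mu\|_2\le M^{1/2}$. By (8), $\mathcal S_{2\lambda}(\hat\mu)$ has norm at most $M^{1/2}$, and its inner product with $\beta_0$ is at least $M^{-2}-3\sqrt{s_0}\lambda\ge M^{-2}/2$. Hence $\cos\theta_{T+1}\ge a/2$.

*One update.* Write $w=w_{t+1}$ and $\theta=\theta_{t+1}$, and suppose that $\cos\theta\ge a/2$. Let $y=w-\eta B_{J_t}(w)w$. By (5),
$$\beta_0^\top y\ge\cos\theta+\eta a\sin^2\theta,\qquad \|y\|_2^2\le1+\eta^2a^{-2}\sin^2\theta.$$
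Therefore
$$\|P_0y\|_2^2\le(1+\eta^2a^{-2}-2\eta a\cos\theta)\sin^2\theta\le(1-a^6/4)\sin^2\theta\le\rho^2\sin^2\theta.$$
The algorithm normalizes $x=\mathcal S_{2\lambda_t}(y+e+e')$. Here $\|e\|_\infty\le\lambda_t$ by Lemma 1, and $e'=-\eta F_{J_t}(w)w$ satisfies $\|e'\|_2\le10Mt^2D$.

Let $\tilde y$ equal $y$ on $S$ and $\mathcal S_{2\lambda_t}(y+e)$ off $S$. By (8) and the Lipschitz property,
$$\beta_0^\top\tilde y=\beta_0^\top y,\qquad\|P_0\tilde y\|_2\le\|P_0y\|_2,\qquad\|x-\tilde y\|_2\le\delta_t:=3\sqrt{s_0}\lambda_t+10Mt^2D.$$
We have $\delta_t\le Ct^2\varepsilon_N\le a/4$. Thus $\beta_0^\top x\ge a/4$, and
$$\tan\theta_t\le\frac{\rho\sin\theta+\delta_t}{\cos\theta-\delta_t}\le\rho\tan\theta_{t+1}+Ct^2\varepsilon_N. \tag{9}$$
Since $T^2\varepsilon_N\to0$, (9) preserves the bound $\tan\theta_t\le\tan\arccos(a/2)$. So the argument applies for $t=T,\dots,1$.

*The two norms.* Iterating (9) gives $\tan\theta_1+\tan\theta_2\le C(\rho^T+\varepsilon_N)\le C\varepsilon_N$. This proves the $\ell_2$ bound.

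At $t=1$, apply (8) with $y+e'$ in place of $y$. Since $\|y_{S^c}\|_2\le\|P_0y\|_2\le\sin\theta_2$,
$$\|x_{S^c}\|_1\le\|(y+e')_{S^c}\|_2^2/(4\lambda)\le C\varepsilon_N^2/\lambda.$$
As $\|x\|_2\ge a/4$, the same bound holds for $\|\hat\beta_{S^c}\|_1$. Finally, $\|(\hat\beta-\beta_0)_S\|_1\le C\sqrt{s_0}\,\varepsilon_N\le C\varepsilon_N^2/\lambda$. ∎

### S.4 Proof of Theorem 2

Let $\mathcal F_t$ be generated by the observations before $K_t$. Let $I_t$ be the indicator that the inequalities of Lemma 1 hold for all sets of pairs before $K_t$. Then $I_t$ is $\mathcal F_t$-measurable, it equals one on $\mathcal E$, and the bounds of Theorem 1 hold whenever $I_t=1$.

*Step 1: contraction.* Let $H_t=B_{K_t}(\beta_0)$. By Proposition 2, $H_t$ is symmetric, $H_t\beta_0=0$, and its eigenvalues on $\beta_0^\perp$ lie in $[a,1/a]$. When $I_t=1$,
$$\|\bar A_{K_t}(\hat\beta)-H_t\|\le a^{-1}\|\Delta\|_2+Md_{K_t}\le CT^2\varepsilon_N. \tag{10}$$
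Put $y_t=E(x_t\mid\mathcal F_t)=u_t-\eta\bar A_{K_t}(\hat\beta)^\top u_t$. Since $u_t\perp\hat\beta$, we have $|u_t^\top\beta_0|\le\|u_t\|_2\|\Delta\|_2$. Hence, when $I_t=1$,
$$\|y_t\|_2\le(1-\eta a+CT^2\varepsilon_N)\|u_t\|_2\le\rho\|u_t\|_2.$$
If $\|u_t\|_2\le\rho^{t-1}$ and $I_{t+1}=1$, then $\|x_t-y_t\|_\infty\le h_t$, and (8) gives
$$\|u_{t+1}\|_2\le\|\mathcal S_{2h_t}(x_t)\|_2\le\|y_t\|_2\le\rho^t.$$
By induction, $I_t\|u_t\|_2\le\rho^{t-1}$ for $t\le T+1$, where $I_{T+1}$ is the indicator of $\mathcal E$.

*Step 2: the remainders in (6).* Both $\hat\beta$ and $\beta_0$ are unit vectors, so $\hat\beta^\top\Delta=-\|\Delta\|_2^2/2$. On $\mathcal E$, therefore,
$$|(\mathrm{II})|\le\|\Delta\|_2^2/2,\qquad|(\mathrm{III})|\le2/N,\qquad|(\mathrm{IV})|\le\sum_t\big(2h_t\|\Delta\|_1+\rho^t\|\Delta\|_2^2/2\big).$$
Since $\sum_th_t\le C\lambda$, Theorem 1 bounds all three by $C\varepsilon_N^2$.

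*Step 3: deterministic approximation of $u_t$.* Define
$$u_1^\circ=P_0e_l,\qquad u_{t+1}^\circ=P_0\mathcal S_{2h_t}\{(I-\eta H_t)u_t^\circ\},\qquad \gamma_t=E(I_t\|u_t-u_t^\circ\|_2^2).$$
Then $\|u_t^\circ\|_2\le\rho^{t-1}$, $\gamma_t\le4\rho^{2t-2}$ and $\gamma_1\le C\varepsilon_N^2$.

The set $\mathcal G_t=\{i:|y_{t,i}|>h_t\}$ is $\mathcal F_t$-measurable. When $I_t=1$, it has at most $\rho^{2t}/h_t^2\le\lambda_t^{-2}$ elements. When $I_{t+1}=1$, both $\mathcal S_{2h_t}(x_t)$ and $\mathcal S_{2h_t}(y_t)$ vanish off $\mathcal G_t$. By (7), each $x_{t,i}$ has conditional variance at most $C/n_t$ when $I_t=1$. Consequently,
$$E\{I_{t+1}\|\mathcal S_{2h_t}(x_t)-\mathcal S_{2h_t}(y_t)\|_2^2\}\le\frac C{n_t\lambda_t^2}\le\frac CL.$$
Together with (10) and $\|P-P_0\|\le2\|\Delta\|_2$, this gives $\gamma_{t+1}\le C(\gamma_t+T^4\varepsilon_N^2+1/L)$. Thus $\gamma_t\to0$ for each fixed $t$. By dominated convergence, $\sum_{t\le T}t^2\gamma_t\to0$.

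*Step 4: the leading term.* For $j\in K_t$, put
$$\xi_j=u_t^\top A_j(\hat\beta)\beta_0,\qquad\hat\xi_j=u_t^\top A_j(\hat\beta)\hat\beta,\qquad\xi_j^\circ=u_t^{\circ\top}A_j(\beta_0)\beta_0.$$
The form $u^\top A_j(w)v$ is linear in each of $u$, $w$ and $v$. So (7) and Step 3 give
$$N\sum_t\frac1{n_t^2}\sum_{j\in K_t}E\big[I_t\{(\xi_j-\xi_j^\circ)^2+(\hat\xi_j-\xi_j^\circ)^2\}\big]\le C\sum_tt^2(\gamma_t+\rho^{2t}\varepsilon_N^2)\to0. \tag{11}$$
The variables $I_t\{\xi_j-\xi_j^\circ-E(\xi_j-\xi_j^\circ\mid\mathcal F_t)\}$ are centered and pairwise uncorrelated. By (11), their sum with weights $1/n_t$ is $o_p(N^{-1/2})$.

Since $B_j(\hat\beta)\beta_0=0$, we have $I_t|E(\xi_j\mid\mathcal F_t)|\le M\rho^{t-1}d_j$. The sum of these terms with weights $1/n_t$ is at most $CD$. Combining this with Step 2,
$$\hat\beta_l^d-\beta_{0,l}=W_N+O_p(s_0L/N+D)+o_p(N^{-1/2}),\qquad W_N=-\eta\sum_t\frac1{n_t}\sum_{j\in K_t}(\xi_j^\circ-E\xi_j^\circ).$$
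The summands of $W_N$ are independent, and $\sigma_N^2=N\operatorname{Var}(W_N)\le C\sum_tt^2\rho^{2t}\le C$. This proves the first assertion.

*Step 5: normality and the variance estimator.* Let $V_N=N\eta^2\sum_tn_t^{-2}\sum_{j\in K_t}(\xi_j^\circ)^2$. Since $|E\xi_j^\circ|\le M\rho^{t-1}d_j$ and $d_j$ is bounded, $0\le EV_N-\sigma_N^2\le CD\to0$.

By (4), $\beta_0^\top A_j(\beta_0)=0$, so $\xi_j^\circ=e_l^\top A_j(\beta_0)\beta_0$ for $j\in K_1$. Thus (D1) gives $EV_N\ge9\eta^2G_1$. By (7),
$$N^2\sum_t\frac1{n_t^4}\sum_{j\in K_t}E(\xi_j^\circ)^4\le\frac CN\sum_tt^6\rho^{4t}\to0.$$
This is Lyapunov's condition, so $\sqrt NW_N/\sigma_N\to N(0,1)$. It also shows that $\operatorname{Var}(V_N)\to0$. Finally, (11) and the triangle inequality give $\hat\sigma_l-V_N^{1/2}=o_p(1)$. Hence $\hat\sigma_l/\sigma_N\to1$ in probability. ∎

### S.5 Proof of Theorem 3

We may take $l=p=2$, since further coordinates can be independent standard normal variables. Fix an integer $d>3/(2\alpha)$. In this proof $C$ depends only on $d$. Let $r=c_1N^{-\alpha}$, where the constant $0<c_1\le1/2$ is chosen in Step 3.

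*Step 1: a link that is flat at zero.* Define $g$ by $g(0)=0$ and
$$g'(z)=\frac1{\pi(1+z^2)}\Big(\frac{z^2}{d^{-1}+z^2}\Big)^d.$$
It is smooth, odd and strictly increasing, with $|g|\le1/2$. For $|z|\ge1$ we have $g'(z)\ge\{\pi e(1+z^2)\}^{-1}$. So $k_*=E\{Zg(Z)\}$, with $Z\sim N(0,1)$, exceeds a positive absolute constant.

The logarithmic derivative of $g'$ is a finite sum of terms $c/(z-\mathrm ib)$ with $b$ real. Its $n$th derivative is therefore at most $C|z|^{-n-1}$ in absolute value. By induction, $|g^{(n+1)}(z)|\le C|z|^{-n}g'(z)$ for $z\ne0$ and $n\le d$. In particular, $g^{(d+1)}$ is bounded. For $1\le n\le d$, the functions $b_n(z)=g^{(n)}(z)/(n!\,z^n)$ satisfy
$$|b_n(z)|\le C|z|^{1-2n}g'(z)\le C\min(1,|z|^{2d+1-2n}),\qquad|b_n'(z)|\le C|z|^{-2n}g'(z). \tag{12}$$

*Step 2: perturbed links.* By the Riesz representation theorem, there are polynomials $Q_1,\dots,Q_d$ such that
$$\int_{-1}^1Q_n(\omega)Q(\omega)\,d\omega=\int_{-1}^1Q^{(n)}(\omega)\,d\omega \tag{13}$$
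for every polynomial $Q$ of degree at most $d$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. With $\zeta=r^{1/3}$, define for $|\omega|\le1$
$$g_\omega(z)=g(z)+\chi(z/\zeta)\sum_{n=1}^dr^nQ_n(\omega)b_n(z).$$
By (12), $|g_\omega-g|\le Cr$ and
$$|g_\omega'-g'|\le C\sum_{n=1}^dr^n\zeta^{-2n}g'\le Cr^{1/3}g'.$$
For large $N$, each $g_\omega$ is thus smooth and strictly increasing, with values in $(-1,1)$. Again by (12), replacing $\chi$ by one changes $g_\omega$ by at most $C\sum_nr^n\zeta^{2d+1-2n}\le Cr^{2d/3}$.

*Step 3: two priors on streams.* Let
$$q_\omega(x)=(2\pi)^{-1}\exp(-\|x\|_2^2/2+r\omega x_1x_2).$$
Draw $\omega_1,\dots,\omega_N$ independently from the density on $[-1,1]$ proportional to $\int q_\omega(x)\,dx$. Given $\omega_i$, let $X_i$ have the Gaussian density proportional to $q_{\omega_i}$. The joint density of $(\omega_i,X_i)$ is then $q_\omega(x)/c_r$, with $c_r\ge2$. Let $Y_i\in\{-1,1\}$ have conditional mean
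$$g_{\omega_i}(X_{i,1})\ \text{ under prior 0},\qquad g(X_{i,1}+r^2X_{i,2})\ \text{ under prior 1}.$$
For every realization of the $\omega_i$, these are streams of the form (1). They have $\beta_{0,2}=0$ under prior 0, and $\beta_{0,2}=r^2(1+r^4)^{-1/2}\ge r^2/2$ under prior 1.

In both cases $\|\Sigma_i-I\|\le2r$. Since $g$ is Lipschitz and $|g_\omega-g|\le Cr$, we also have $|k_i-k_*|\le Cr$. Choose $c_1$ so small that $\|\Sigma_i-\Sigma_{i'}\|+|k_i-k_{i'}|\le N^{-\alpha}$ for all $i,i'$. For large $N$, every realization then lies in $\mathcal P_\alpha$, provided $M$ exceeds an absolute constant.

*Step 4: the priors cannot be distinguished.* After integrating out the $\omega_i$, the observations are independent and identically distributed under each prior. The total variation distance between the two laws of one observation is
$$\frac1{2c_r}\int\Big|\int_{-1}^1\{g(x_1+r^2x_2)-g_\omega(x_1)\}q_\omega(x)\,d\omega\Big|\,dx. \tag{14}$$
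Put $v=x_1x_2$. For $x_1\ne0$, Taylor's theorem and Step 2 give
$$g(x_1+r^2x_2)-g_\omega(x_1)=\sum_{n=1}^dr^nb_n(x_1)\{(rv)^n-Q_n(\omega)\}+O\big(|r^2x_2|^{d+1}+r^{2d/3}\big).$$
Apply (13) to the Taylor polynomial of degree $d$ of $\omega\mapsto e^{r\omega v}$. On $[-1,1]$, the remainder and its first $d$ derivatives are at most $|rv|^{d+1}e^{r|v|}$ in absolute value. Therefore
$$\Big|\int_{-1}^1\{(rv)^n-Q_n(\omega)\}e^{r\omega v}\,d\omega\Big|\le C|rv|^{d+1}e^{r|v|}.$$
The $b_n$ are bounded and $r|v|\le\|x\|_2^2/4$, so (14) is at most $Cr^{2d/3}$. The distance between the laws of the whole sample is at most $CNr^{2d/3}$, which tends to zero by the choice of $d$.

No value is at distance less than $r^2/4$ from both values of $\beta_{0,2}$. Hence, under one of the priors, any estimator has error at least $r^2/4$ with probability at least $1/2-o(1)$. The supremum over $\mathcal P_\alpha$ is at least this prior average. ∎

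### S.6 Proofs of the corollaries

*Corollary 1.* Here $L\asymp\log p$ and (C4) holds on $\mathcal P_\alpha$, so Theorems 1 and 2 give the upper bounds. Theorem 3 gives the term $N^{-2\alpha}$ in both lower bounds.

For the other terms take $l=2$, and use stationary streams $Y=X^\top\vartheta+\epsilon$ with $X\sim N(0,I)$ and Gaussian errors. By Stein's identity, $k_i=\|\vartheta\|_2\Pr(|Y|\le1)$. This exceeds an absolute constant in each model below, so the models lie in $\mathcal P_\alpha$. Put $s=s_0-2$.

For the term $N^{-1/2}$, take unit error variance and $\vartheta=(\sqrt{1-b^2},b,0,\dots,0)^\top$ with $b\in\{0,N^{-1/2}\}$. The Kullback–Leibler divergence between the two samples is at most one, and the two-point bound applies.

For the term $\sqrt{s_0\log p/N}$, we use the existence of $\exp(cs\log p)$ vectors in $\{0,1\}^{p-2}$ with $s$ ones each and pairwise Hamming distance at least $s/2$ (Massart, 2007, Lemma 4.10). Rescale them to vectors $v$ with $\|v\|_2^2=c_2s\log p/N$. Take unit error variance and $\vartheta=(\sqrt{1-\|v\|_2^2},0,v^\top)^\top$. These parameters are separated by $\|v\|_2/\sqrt2$, and the divergences are at most $2c_2s\log p$. Fano's inequality applies for small $c_2$.

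For the term $s_0\log p/N$, we use a sparse mixture as in Verzelen (2012) and Cai and Guo (2017). Let $\vartheta=(1,1,v^\top)^\top$, with error variance $1-\|v\|_2^2$. Compare $v=0$ with a vector $v$ that has $s$ entries equal to $(c_2\log p/N)^{1/2}$ on a uniformly random support. The values of $\beta_{0,2}=(2+\|v\|_2^2)^{-1/2}$ differ by at least $cs\log p/N$.

The vector $(X_3,\dots,X_p,Y-X_1-X_2)$ is independent of $(X_1,X_2)$. It is centered Gaussian with covariance $I+\Gamma_v$, where $\Gamma_v=\left(\begin{smallmatrix}0&v\\v^\top&0\end{smallmatrix}\right)$. Under $v=0$, the likelihood ratios for $v$ and $v'$ have inner product $\det(I-\Gamma_v\Gamma_{v'})^{-1/2}=(1-v^\top v')^{-1}$. Let $H$ be the size of the overlap of two independent supports. Its exponential moments are at most those of a binomial variable with parameters $s$ and $s/(p-2)$ (Hoeffding, 1963). Thus
$$1+\chi^2=E(1-v^\top v')^{-N}\le Ep^{2c_2H}\le\exp\{s^2p^{2c_2}/(p-2)\}\to1$$
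for $c_2<\gamma$. The two hypotheses are asymptotically indistinguishable, which gives the bound. ∎

*Corollary 2.* In (a), at least $2N/3$ observations remain and every pair lies within a batch, so $D=0$. In (b), the class contains $\mathcal P_\alpha$ for every $\alpha$. Apply Theorem 3 with $2\alpha<\kappa$. ∎

*Corollary 3.* Conditions (C1) and (C2) follow from (E1). With $Z=X_i^\top\beta_0$, symmetry gives
$$E(R_iZ)=E[Z\{m_i(Z)-m_i(-Z)\}1(Z>0)].$$
By (E2) this is bounded below, which proves (C3).

For (D1), write $Z=X^\top\beta_0$ and $Z'=X'^\top\beta_0$ in the $j$th pair. Then
$$e_l^\top A_j(\beta_0)\beta_0=\tfrac12(Z'X_l-ZX_l')(R'Z-RZ').$$
Given $(Z,Z',R,R')$, the variables $X_l$ and $X_l'$ are independent, with variances at least $(1-\beta_{0,l}^2)/M$. The second moment in (D1) is therefore at least
$$\frac{1-\beta_{0,l}^2}{4M}\,E\{Z^2(R'Z-RZ')^2\}.$$
By the Cauchy–Schwarz inequality, $ER'^2\ge k'^2EZ'^2\ge M^{-3}$. Given $(Z,R)$, the $L^2$-norm of $R'Z-RZ'$ is thus at least $M^{-3/2}|Z|-M^{1/2}$. This is at least one on the event $|Z|\ge2M^2$, whose probability is bounded below because $Z$ is Gaussian. Theorem 2 completes the proof. ∎
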